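# Independent Component Analysis by plane rotations: global convergence of JADE and of an exact contrast

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent component analysis (ICA) is commonly computed by rotating two outputs at a time, whereas its statistical theory describes the global optimum of a contrast. It is shown that the two agree for JADE. For sources with densities and at most one zero kurtosis, for every mixing matrix, and almost surely for large samples, the unmodified cyclic Jacobi algorithm converges to the global optimum. The same is proved for a new quartic contrast, which separates all sources of finite variance with at most one Gaussian, at the parametric rate under fourth moments. On the other hand, in dimension four or more, pairwise minimization of the mutual information or of the $L_2$ factorization measure can fail on an open set of mixing matrices.

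## 1. Introduction

In ICA one observes a sample of $X=AS$, where $A$ is an invertible $d\times d$ matrix and the components of $S$ are independent. If at most one of them is Gaussian, $A$ is identifiable up to the order and scale of its columns (Comon, 1994). After whitening, what remains is to find a rotation, by optimizing a contrast.

Barbedor (2006) studies the estimation of the factorization measure $\int(f-f^\star)^2$, where $f^\star$ is the product of the marginals of $f$. This contrast is exact: it detects every kind of dependence. Its wavelet estimator has a cost exponential in $d$, and the remedy proposed there is to search one plane at a time, as do Miller and Fisher III (2003). The justification is Comon's theorem that pairwise independent outputs are mutually independent.

That theorem identifies the global optimum, but does not say whether a search plane by plane reaches it. This is the question treated here.

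### The pairwise algorithm

Successive plane rotations are used in the varimax method of Kaiser (1958), in Comon (1994), and in JADE (Cardoso and Souloumiac, 1993; Cardoso, 1999). The statistical results of Miettinen et al. (2015) on JADE and of Rohe and Zeng (2023) on varimax concern the maximizer of the criterion.

Much less is known of the algorithm. Bunse-Gerstner et al. (1993) proved local convergence for commuting matrices. Li, Usevich and Comon (2018) obtained convergence to a stationary point, after adding a proximal penalty or choosing the plane from the gradient. The recent theorem of Li et al. (2026) also needs such a choice, and does not cover the cyclic order. Global guarantees exist for other methods, such as deflation (Delfosse and Loubaton, 1995) and spectral decomposition (Goyal et al., 2014). To our knowledge, none was known for JADE.

There are three obstacles.

- Exact coordinate search may cycle without converging (Powell, 1973).
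- It may converge to a saddle point. The avoidance theorem of Lee et al. (2019) does not apply, since an exact step has a singular Jacobian everywhere.
- The contrast may have spurious local maxima.

### Results

The first two obstacles are removed by a general result: for almost every quartic criterion, the cyclic algorithm converges to a nondegenerate local maximum (Proposition 3). Sampling error puts the empirical criterion outside the exceptional set. The third is removed by a second variation (Proposition 5). Together they give the main result, Proposition 2.

JADE needs nonzero kurtoses. We construct a contrast of the same algebraic form which needs only identifiability (Proposition 1). It answers the need for an exact contrast that can be optimized plane by plane. Proposition 4 shows that the factorization measure and the mutual information do not have this property.

Section 2 sets the notations. Section 3 presents the contrasts and the main result, and Section 4 studies the algorithm. Auxiliary results are proved in the two appendices.

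## 2. Notations

We assume $d\ge3$, since for $d=2$ one step reaches the optimum. Put $N=d(d-1)/2$. "Null" refers to Lebesgue measure on the vector space under consideration.

• *Whitening.* The sources are taken centred with unit variance. With $\Sigma=AA^T$, the matrix $U=\Sigma^{-1/2}A$ is orthogonal, with columns $u_1,\dots,u_d$. Put $Y=US$. For an i.i.d. sample $X_1,\dots,X_n$ with empirical covariance $\hat\Sigma$, put $\hat Y_r=\hat\Sigma^{-1/2}(X_r-\bar X)$. The group of signed permutation matrices is $\mathcal P$.

• *Quartic criteria.* Let $\mathcal Q$ be the space of real homogeneous polynomials of degree 4 on $\mathbb R^d$. For $q\in\mathcal Q$ and $W\in O(d)$ with rows $w_1,\dots,w_d$, put
$$F_q(W)=\sum_j q(w_j),\qquad (Wq)(x)=q(W^Tx).$$
For a pair $\alpha=(j,l)$, $j<l$, let $G_\alpha(\theta)$ be the rotation which replaces $w_j+iw_l$ by $e^{-i\theta}(w_j+iw_l)$. Put
$$z_\alpha(q)=q(e_j+ie_l),\qquad g_\alpha=\operatorname{Im}z_\alpha,\qquad L_\alpha q=\tfrac{d}{d\theta}G_\alpha(\theta)q\big|_{\theta=0}.$$
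Expanding a binary quartic gives
$$F_q(G_\alpha(\theta)W)=\text{const}+\tfrac14\operatorname{Re}(e^{-4i\theta}z),\qquad z=z_\alpha(Wq)=q(w_j+iw_l).\tag{1}$$
So $W$ is critical if and only if all $g_\alpha(Wq)$ vanish. If $I$ is critical, the Hessian there is $H_{\alpha\beta}=g_\alpha(L_\beta q)$, and $H_{\alpha\alpha}=-4z_\alpha(q)$.

• *The algorithm.* Start from $W=I$. A sweep visits the pairs in the order
$$(1,2),(1,3),\dots,(1,d),(2,3),\dots,(d-1,d),$$
and sweeps are repeated indefinitely. Each step uses the best angle $\theta=\frac14\operatorname{Arg}z\in(-\pi/4,\pi/4]$, with $\operatorname{Arg}0=0$. It gains $(|z|-\operatorname{Re}z)/4$. On the current form $Wq$, it acts as the map
$$J_\alpha(q)=G_\alpha\big(\tfrac14\operatorname{Arg}z_\alpha(q)\big)q .$$

• *Levels.* Steps on disjoint pairs commute, which allows a classical reordering (see Luk and Park, 1989). Number the sweeps $s=0,1,\dots$, and give step $(j,l)$ of sweep $s$ the label
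$$(p,p')=\begin{cases}(j+kd,\ l+kd)&\text{if }s=2k,\\ (l+kd,\ j+(k+1)d)&\text{if }s=2k+1.\end{cases}$$
The labels run once through all integer couples with $1\le p<p'<p+d$. A step acts on rows $p,p'$ modulo $d$, and its *level* is $p+p'=j+l+sd$. Each row undergoes its steps in order of increasing level. This has two consequences.

(a) The steps may be executed level by level, without changing the successive values of any row. The pairs of level $t$ are disjoint; call their set $M_t$, and put
$$K_t=\prod_{\alpha\in M_t}J_\alpha,\qquad E_t=\{q: g_\alpha(q)=0\text{ for all }\alpha\in M_t\}.$$
Then $K_t$ maps $\mathcal Q$ into $E_t$, and $E_1=\mathcal Q$. For $t\ge d$, $M_t$ consists of all pairs with $j+l\equiv t \pmod d$.

(b) The steps with $p\le k$ may be executed first. Indeed, strictly nested labels involve four distinct rows, so $p$ is nondecreasing along the steps of any one row. Subtracting $k$ from the remaining labels gives the original schedule again, with the rows renumbered cyclically.

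## 3. Separation by plane rotations

### Contrasts under consideration

The empirical fourth cumulant is the form
$$\hat\kappa(w)=\frac1n\sum_r(w\cdot\hat Y_r)^4-3|w|^4 .$$
Up to a constant, $F_{\hat\kappa}$ is the raw varimax criterion of the whitened data.

JADE, with the full set of cumulant matrices as in Cardoso (1999), maximizes the sum of their squared diagonal entries. It is the algorithm of Section 2 applied to
$$\hat q_J(w)=\frac1{144}\sum_{a,b}\big(\partial_a\partial_b\hat\kappa(w)\big)^2 .$$
If $\kappa_m$ is the fourth cumulant (kurtosis) of $S_m$, the population versions of these two forms are $\sum\kappa_m(u_m\cdot w)^4$ and $\sum\kappa_m^2(u_m\cdot w)^4$.

For the exact contrast, fix any $h>0$. Let $Y_1,\dots,Y_4$ be independent copies of $Y$, with average $\bar Y$. Put
$$\omega=\exp\Big(-\sum_{r=1}^4\frac{|Y_r-\bar Y|^2}{2h^2}\Big),\qquad D=(w\cdot(Y_1-Y_2))^2,\qquad D'=(w\cdot(Y_3-Y_4))^2,$$
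$$q_E(w)=\frac{\mathbb E\,\omega DD'}{\mathbb E\,\omega}-\Big(\frac{\mathbb E\,\omega D}{\mathbb E\,\omega}\Big)^2 .$$
To define $\hat q_E$, replace the expectations by averages over $\lfloor n/4\rfloor$ disjoint consecutive quadruples of the $\hat Y_r$. Then add $\xi/n$, where $\xi$ is a random element of $\mathcal Q$ which has a density and is independent of the sample.

The construction rests on the diagonal Hessian of a log-density, or of a log-characteristic function, in source coordinates (Lin, 1998; Yeredor, 2000). Gaussian reweighting also appears in Anderson et al. (2015).

**Proposition 1 (Exact quartic contrast)**

*One has $q_E(w)=\sum_mc_m(u_m\cdot w)^4$ with $c_m\ge0$, and $c_m=0$ if and only if $S_m$ is Gaussian.*

**Proof.** Put $\gamma_m(t)=\mathbb E\,e^{-(t-S_m)^2/2h^2}$. The weight $\omega$ is a constant multiple of $\int\prod_re^{-|x-Y_r|^2/2h^2}dx$. Hence the law of the quadruple, reweighted by $\omega$, can be generated in two stages.

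First draw $x$ with density proportional to $\prod_m\gamma_m(u_m\cdot x)^4$. Then draw the $Y_r$ independently from the law of $Y$ reweighted by $e^{-|x-y|^2/2h^2}$. Under this last law the sources are still independent, with variances $v_m(u_m\cdot x)$, where
$$v_m=h^2+h^4(\log\gamma_m)''.$$

Given $x$, the variables $D$ and $D'$ are independent, with mean $2\sum_m(u_m\cdot w)^2v_m(u_m\cdot x)$. Their covariance $q_E(w)$ is the variance of this mean. As the $u_m\cdot x$ are independent, the formula holds with $c_m=4\operatorname{Var}v_m(u_m\cdot x)$.

Finally, $c_m=0$ if and only if $\log\gamma_m$ is quadratic. This says that the convolution of the law of $S_m$ with $N(0,h^2)$ is Gaussian, that is, that $S_m$ is Gaussian. ∎

**Proposition 2 (Global convergence and rate)**

*Let $A$ be any invertible matrix. Let $\hat q$ be one of the forms in Table 1, under the corresponding assumptions. Almost surely, for all large $n$, the algorithm applied to $\hat q$ converges, and its limit $\hat W$ is a global maximizer of $F_{\hat q}$. Moreover*
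$$\min_{P\in\mathcal P}\|\hat W\hat\Sigma^{-1/2}A-P\|\longrightarrow0\quad\text{almost surely}.$$
*Under the moment condition of the last column, this distance is $O_P(n^{-1/2})$.*

| form | sources | finite moments of order | for the rate $n^{-1/2}$ |
|---|---|---|---|
| $\hat q_J$ (JADE) | have densities; at most one $\kappa_m=0$ | 4 | 8 |
| $\hat\kappa$ (varimax) | have densities; all $\kappa_m\ge0$, at most one zero | 4 | 8 |
| $\hat q_E$ | at most one Gaussian | 2 | 4 |

*Table 1. Assumptions for separation.*

**Proof.** In each case the population form is $q=\sum c_m(u_m\cdot w)^4$, with $c_m\ge0$ and at most one $c_m$ equal to zero.

We have $\hat q\to q$ and $\hat\Sigma\to\Sigma$ almost surely, with errors $O_P(n^{-1/2})$ under the stronger moment condition. For $\hat q_J$ and $\hat\kappa$ this holds because they are smooth functions of the empirical moments of order at most 4. For $\hat q_E$, the coefficients of $\omega$, $\omega D$ and $\omega DD'$ are bounded Lipschitz functions of the quadruple. Replacing $\hat Y_r$ by $Y_r$ therefore costs at most $Cn^{-1}\sum_r|\hat Y_r-Y_r|$, and leaves averages of bounded i.i.d. variables.

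The law of $\hat q$ gives no mass to null sets. This follows from Lemma 3 for $\hat q_J$ and $\hat\kappa$ when $n$ is large, and holds by construction for $\hat q_E$. By Proposition 3, the algorithm almost surely converges to a local maximum. By Proposition 5, once $\hat q$ is close to $q$, this maximum is global and lies within $C\|\hat q-q\|$ of $\mathcal PU^T$. ∎

In particular, the limit laws known for the maximizer of the JADE criterion hold for the limit of the algorithm.

## 4. Convergence and failure of the pairwise algorithm

**Proposition 3 (Almost every quartic criterion)**

*For almost every $q\in\mathcal Q$, the algorithm converges to a critical point of $F_q$ with negative definite Hessian.*

**Proof.** By Proposition 6, for almost every $q$ the algorithm converges to a nondegenerate critical point $W_\infty$, and $z_\alpha(W_\infty q)>0$ for all $\alpha$.

Call a form $q^*$ a *saddle* if all $z_\alpha(q^*)>0$ and its Hessian $H$ at $I$ is invertible with a positive eigenvalue. We must show that $W_\infty q$ is a saddle only for a null set of $q$.

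Fix an odd $t\ge d$ and put $R=K_{t+2d}\cdots K_{t+1}$. It maps $\mathcal Q$ into $E_t$. By (a) of Section 2,
$$R^\nu K_t\cdots K_2\,q\longrightarrow W_\infty q\qquad(\nu\to\infty).$$

Let $q^*$ be a saddle. Each $J_\alpha$ fixes $q^*$ and is smooth near it, with
$$DJ_\alpha(q^*)\,\dot q=\dot q-\frac{g_\alpha(\dot q)}{H_{\alpha\alpha}}L_\alpha q^* .$$
Take $\dot q=\sum_\beta\varphi_\beta L_\beta q^*$. Then $g_\alpha(\dot q)=(H\varphi)_\alpha$, so $\dot q$ determines $\varphi$. The derivative acts on $\varphi$ as a Gauss–Seidel step, and increases $\varphi^TH\varphi$ by $(H\varphi)_\alpha^2/|H_{\alpha\alpha}|$.

The total increase under $DR(q^*)$ is a nonnegative quadratic form in $\varphi$. It vanishes only if no step changes $\varphi$, that is, only if $H\varphi=0$. It is therefore at least $c|\varphi|^2\ge c'\varphi^TH\varphi$, with $c,c'>0$. Starting from $\varphi^TH\varphi>0$, we obtain exponential growth. So $DR(q^*)$ has an eigenvalue of modulus greater than 1. Its range lies in $E_t$, so the same is true of its restriction to $E_t$.

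By Lemma 2, $q^*$ has a neighbourhood in $E_t$ in which only a null set of points can remain forever. Countably many such neighbourhoods have interiors covering all saddles. An orbit converging to a saddle must enter one of the corresponding null sets after finitely many iterations. By Proposition 7, applied to the levels $1,3,5,\dots$, this happens only for a null set of initial forms. ∎

We now turn to the nonparametric contrasts. For a bivariate density $f$, let $\mathcal D(f)$ be either $\int(f-f^\star)^2$ or the mutual information $\int f\log(f/f^\star)$. The corresponding algorithm rotates each pair of outputs by the angle in $[-\pi/4,\pi/4]$ which minimizes $\mathcal D$.

Local minima of entropy contrasts are known (Pham and Vrins, 2005), but an exhaustive search in a plane can leave a local minimum. The trap below resists exhaustive search. It uses Gaussian densities with a periodic modulation, familiar from Bruna et al. (2021). For $d\ge4$ put
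$$T=\begin{pmatrix}0&1&1&1\\-1&0&-1&1\\-1&1&0&-1\\-1&-1&1&0\end{pmatrix},\qquad V=\operatorname{diag}\big(T/\sqrt3,\ I_{d-4}\big)\in O(d).$$

**Proposition 4 (A trap for the factorization measure and the mutual information)**

*Let $d\ge4$. There are i.i.d. non-Gaussian sources with a positive Schwartz density, a number $\varepsilon>0$, and a nonempty open set of matrices $A\in O(d)$ with the following property. If each step minimizes $\mathcal D$ to within $\varepsilon$, then all entries of $WA$ remain forever within $1/100$ of those of $V$.*

The tolerance $\varepsilon$ makes the conclusion apply to any uniformly consistent estimator of $\mathcal D$.

**Proof.** Let $\phi$ be the standard normal density in any dimension. For a large $k$, take the source density proportional to
$$\phi(x)\sum_{m\in\mathbb Z}e^{-m^2+ikmx}.$$
The sum lies between $0.2$ and $2$. The common variance need not be normalized, since a common rescaling only multiplies $\mathcal D$ by a constant. Below, constants depend only on $d$, and $o(1)$ is uniform as $k\to\infty$.

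*Comparison of distances.* All bivariate densities that occur satisfy $c\phi\le f\le C\phi$. Put $\|v\|^2=\int v^2/\phi$ and $\delta(f)=\int|f-f^\star|\phi$. On this class, $f\mapsto f-f^\star$ and $f\mapsto\delta(f)$ are Lipschitz for $\|\cdot\|$. Moreover
$$c\,\delta(f)^2\le\mathcal D(f)\le C\|f-f^\star\|^2 .\tag{2}$$
For the factorization measure, use Cauchy–Schwarz and the boundedness of $\phi$. For the mutual information, use Pinsker's inequality and the $\chi^2$ bound.

*The law of a pair.* Suppose $WA=e^{B/k}V$, with $B$ skew-symmetric and all $|B_{jl}|\le r\le1$. Fix a pair $(j,l)$. A rotation of this pair by $b/k$, with $|b|\le2$, adds $b$ to $B_{jl}=-B_{lj}$, up to an error $O(1/k)$ in every entry of $B$.

Rotate by $-B_{jl}/k$, and call $M$ the new value of $WA$. Let $f_\theta$ be the density of the pair after a further rotation by $\theta$. Integrating out the other outputs gives
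$$f_0(y)=(1+o(1))\,\phi(y)\sum_{m\in\mathbb Z^d}\exp\Big(-|m|^2-\tfrac{k^2}2|(Mm)''|^2+ik\,(Mm)'\cdot y\Big),$$
where $'$ selects the coordinates $j,l$ and $''$ the others.

Let $n_j,n_l$ be rows $j,l$ of $\operatorname{diag}(T,I)$. Each term with $m\notin\operatorname{span}(n_j,n_l)$ tends to zero. Each of $n_j,n_l$ has an entry $\pm1$ where the other has a zero. So the remaining $m$ are exactly the integer combinations of $n_j$ and $n_l$.

For these $m$, the vector $\xi=(Vm)'$ runs through $\Gamma=|n_j|\mathbb Z\times|n_l|\mathbb Z$, and
$$|\xi|=|m|,\qquad k|(Mm)''|\le(Cr+o(1))|m|,\qquad k(Mm)'=k\xi+O(|m|/k).$$
Let $\bar f_0$ be the product density proportional to $\phi(y)\sum_{\xi\in\Gamma}e^{-|\xi|^2+ik\xi\cdot y}$, and let $\bar f_\theta$ be its rotation. Dominated convergence and the rotation invariance of the norm give
$$\|f_\theta-\bar f_\theta\|\le Cr^2+o(1)\qquad\text{for all }\theta.\tag{3}$$

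*The trap.* Take $\varepsilon=r^4$. By (2) and (3), $\mathcal D(f_0)\le Cr^4+o(1)$. The position $\theta$ chosen by the algorithm satisfies a bound of the same form, and $|\theta|\le\pi/3$. By (2) and (3) again, $\delta(\bar f_\theta)\le Cr^2+o(1)$. Lemma 4 then yields
$$\min(1,k|\theta|)\le C_1r^2+o(1).$$

Fix $r$ with $C_1r\le1/8$, and take $k$ large. The step leaves $|B_{jl}|\le r/4+O(1/k)$, and changes the entries of the other pairs by $O(1/k)$. If all entries are at most $r/2$ in modulus at the start of a sweep, they thus remain at most $r$ during the sweep and are at most $r/2$ at its end. The set $\{e^{B/k}V:\max|B_{jl}|<r/2\}$ has the required property. ∎

### Implementation issues

Forming $\hat q_E$ takes $O(nd^4)$ operations. A rotation updates $O(d^3)$ coefficients, so a sweep costs $O(d^5)$. No resolution level has to grow with $n$, and the sources need no smoothness.

Programs skip rotations whose angle is below a tolerance. Any fixed number of steps is unaffected by a small enough tolerance, and later steps can only increase $F_{\hat q}$. So the output tends to the set of global maximizers as the tolerance tends to zero.

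The exceptional set in Proposition 3 cannot be omitted, even for JADE. Huang (2019) signs the adjacency matrix of the 7-dimensional cube so that its square is $7I$. Divide it by $\sqrt7$ and use it to mix 128 i.i.d. sources of kurtosis 1. Two rows share either zero or two nonzero positions, so the population form has $z_\alpha=2/7$ or $2/49$ for every $\alpha$. With exact cumulants, JADE never moves from this mixture. With empirical cumulants it separates the sources, by Proposition 2.

The results are for fixed $d$ and fixed sources, and give no bound on the number of sweeps. They do not cover Comon's sum of squared kurtoses, which has degree eight.

## 5. Appendix 1 – Propositions

With equal weights, the next statement is the landscape question for the $\ell^4$ norm on $O(d)$ raised by Zhai et al. (2020). No priority is claimed for that case.

**Proposition 5 (No spurious local maximum)**

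*Let $q=\sum_mc_m(u_m\cdot w)^4$, with $c_m\ge0$ and at most one $c_m$ equal to zero. For $q'$ close enough to $q$, the local maxima of $F_{q'}$ form a single coset $\mathcal PW'$, and $\|W'-U^T\|\le C\|q'-q\|$. In particular, they are all global.*

**Proof.** We may take $U=I$, so that $F_q(W)=\sum_{j,m}c_mW_{jm}^4$. Let $W\notin\mathcal P$ be critical. We exhibit a direction of positive curvature.

Put $C_{jm}=c_mW_{jm}^2$, $Z_{jm}=C_{jm}W_{jm}$ and $\Lambda=ZW^T$. Criticality means that $\Lambda$ is symmetric. For a skew-symmetric $\Omega$ and $\Delta=\Omega W$, the second derivative along $e^{\tau\Omega}W$ satisfies
$$\tfrac14F''=3\sum_{j,m}C_{jm}\Delta_{jm}^2+\operatorname{tr}(\Lambda\Omega^2).$$

Choose $(a,b)$ maximizing $C_{ab}$ among the entries with $|W_{ab}|<1$. Some row has two nonzero entries, so $\mu=C_{ab}>0$ and $p=W_{ab}^2\in(0,1)$. Row $a$ and column $b$ then contain no entry of modulus 1. Therefore
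$$0\le\rho:=\sum_{m\ne b}C_{am}W_{am}^2+\sum_{j\ne a}C_{jb}W_{jb}^2\le2\mu(1-p).$$

Let $y=We_b$ and $\Omega=e_ay^T-ye_a^T$. Then $\Delta_{jm}=\delta_{ja}\delta_{mb}-W_{jb}W_{am}$. Keeping only row $a$ and column $b$,
$$\sum C_{jm}\Delta_{jm}^2\ge\mu(1-p)^2+p\rho .$$
Also $-\Omega^2=e_ae_a^T+yy^T-W_{ab}(e_ay^T+ye_a^T)$ and $\Lambda y=Ze_b$, so $\operatorname{tr}(\Lambda\Omega^2)=-\rho$. Hence
$$\tfrac14F''\ge3\mu(1-p)^2+(3p-1)\rho .$$
This is positive if $p\ge1/3$. If $p<1/3$, it is at least $\mu(1-p)(1+3p)>0$.

At $W=I$ the Hessian is $-4\sum_{j<l}(c_j+c_l)\Omega_{jl}^2$, which is negative definite.

As $q'\to q$, any cluster point of local maxima of $F_{q'}$ is critical for $F_q$, with nonpositive Hessian. It therefore lies in $\mathcal P$. Near $I$, the implicit function theorem gives a unique critical point $W'$, smooth in $q'$. The invariance $F_{q'}(PW)=F_{q'}(W)$ for $P\in\mathcal P$ completes the proof. ∎

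**Proposition 6 (No cycling)**

*For almost every $q$, the algorithm converges to a nondegenerate critical point $W_\infty$, and $z_\alpha(W_\infty q)>0$ for all $\alpha$.*

**Proof.** We use a standard consequence of Sard's theorem. Let $\Theta$ be a manifold and let $\Phi:\mathcal Q\times\Theta\to\mathbb R^K$ be smooth, with each $\Phi(\cdot,\vartheta)$ a linear surjection. Then, for almost every $q$, zero is a regular value of $\Phi(q,\cdot)$. If $K>\dim\Theta$, it is not a value at all.

By Lemma 1 with zero angles, the $2N$ forms $\operatorname{Re}z_\alpha$, $g_\alpha$ are independent. Take $\Theta=O(d)$ and $\Phi=(g_\alpha(Wq))_\alpha$, first alone and then with one $\operatorname{Re}z_\beta(Wq)$ added. For almost every $q$ we obtain:

(i) *The critical points are nondegenerate, hence finite in number, and no $z_\beta(Wq)$ vanishes at any of them.*

Next consider an infinite run of the schedule, from any orthogonal matrix and with any angles in $[-\pi/4,\pi/4]$. Call it *idle* if at every step the number $z$ of (1) is real, and is zero whenever the angle is nonzero. We claim that for almost every $q$:

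(ii) *In an idle run all angles vanish, except possibly the very first.*

Suppose the step labelled $(p,p')\ne(1,2)$ has a nonzero angle. Apply (b) of Section 2, with $k=p-1$ if $p'\ge p+2$, and with $k=p-2$ otherwise. Renumbering may reverse a pair, which only conjugates $z$ and changes the sign of the angle. We get an idle run whose first sweep has a nonzero angle at some step $(1,l)$ or $(2,l)$ with $l\ge3$.

Fix the set of steps of this sweep with nonzero angle, and let $m$ be their number. The starting matrix and these angles are $N+m$ parameters. Idleness during the sweep and at the next step imposes
$$2m+(N-m)+1=N+m+1$$
linear conditions on $q$. They are independent by Lemma 1. So they have no solution for almost every $q$, which proves (ii).

Now let $q$ satisfy (i) and (ii). The gains of the algorithm are summable, so $|z|-\operatorname{Re}z\to0$. Suppose the angles do not tend to zero. By compactness and diagonal extraction, shifts of the sequence by whole sweeps converge to a run with a nonzero angle in its second sweep. At each step of this run, $z\ge0$ and $e^{-4i\theta}z=|z|$. The run is therefore idle, contrary to (ii).

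So the angles tend to zero. Every cluster point $W$ then has $z_\alpha(Wq)\ge0$ for all $\alpha$, and is critical. The set of cluster points is connected, and is finite by (i). It is thus a single point, at which all $z_\alpha>0$ by (i). ∎

**Proposition 7 (Preimages of null sets)**

*For odd $t$, the preimage of a null subset of $E_{t+2}$ under $K_{t+2}K_{t+1}:E_t\to E_{t+2}$ is null in $E_t$.*

**Proof.** As $d\ge3$, no pair belongs to two of the sets $M_t,M_{t+1},M_{t+2}$. So the $z_\alpha$, $\alpha\in M_{t+1}$, are independent complex coordinates on $E_t$. The set
$$\mathcal O=\{q\in E_t: z_\alpha(q)\notin(-\infty,0]\text{ for all }\alpha\in M_{t+1}\}$$
is therefore open, connected and of full measure, and $K_{t+1}$ is analytic on it. For $q\in\mathcal O$ and $q'=K_{t+1}q$, consider the conditions
$$z_\alpha(q')\ne0\quad(\alpha\in M_{t+2}),\qquad DK_{t+1}(q)E_t+\operatorname{span}\{L_\alpha q':\alpha\in M_{t+2}\}=\mathcal Q .\tag{4}$$

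The map $(q'',\theta)\mapsto\prod_{\alpha\in M_{t+2}}G_\alpha(-\theta_\alpha)q''$, from $E_{t+2}\times\mathbb R^{M_{t+2}}$ to $\mathcal Q$, is a local diffeomorphism wherever these $z_\alpha(q'')$ are nonzero. Under the first condition in (4), $K_{t+2}$ agrees at each point near $q'$ with the first component of one of finitely many local inverses. Each of these components is a submersion, with kernel spanned by the $L_\alpha q'$. Under the second condition, its composition with $K_{t+1}|_{E_t}$ is a submersion near $q$.

Submersions pull null sets back to null sets. So it suffices that (4) hold almost everywhere in $\mathcal O$. By analyticity, it suffices that it hold at one point.

Define an injection $\sigma:M_t\cup M_{t+1}\to M_{t+1}\cup M_{t+2}$ on labels as follows.

- A label $(p,p')$ of level $t$ goes to $(p,p'+1)$ if $p'+1<p+d$, and to $(p+1,p'+1)$ if $p'+1=p+d$.
- A label $(p,p')$ of level $t+1$ goes to $(p+1,p')$. This is a label, because $p'-p$ is even.

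In every case $\sigma(\alpha)$ has a higher level than $\alpha$, and shares exactly one row with it.

Consider the forms
$$q^0(x)=\sum_jx_j^4+\sum_j\ \sum_{l<m;\ l,m\ne j}\gamma_{jlm}\,x_j^2x_lx_m .$$
They have $z_\alpha(q^0)=2$ for all $\alpha$, so every $J_\alpha$ fixes them. Moreover
$$F_{q^0}(e^\Omega)=d-4\sum_{j<l}\Omega_{jl}^2+\sum\gamma_{jlm}\Omega_{jl}\Omega_{jm}+O(\|\Omega\|^3).$$
Thus $H_{\alpha\beta}=H_{\beta\alpha}$ can be prescribed freely for pairs sharing one row. Choose $H_{\alpha\sigma(\alpha)}=H_{\sigma(\alpha)\alpha}=1$, and all other off-diagonal entries zero.

Given $v\in\mathcal Q$, put $\varphi_{\sigma(\alpha)}=g_\alpha(v)$, and $\varphi_\beta=0$ outside the range of $\sigma$. Put
$$v_1=v-\sum_{\beta\in M_{t+2}}\varphi_\beta L_\beta q^0,\qquad v_0=v_1-\sum_{\beta\in M_{t+1}}\varphi_\beta L_\beta q^0 .$$
The choice of $H$ gives $v_1\in E_{t+1}$ and $v_0\in E_t$. The derivative $DK_{t+1}(q^0)$ is the projection onto $E_{t+1}$ along the $L_\beta q^0$, $\beta\in M_{t+1}$. It therefore sends $v_0$ to $v_1$. This proves (4) at $q^0$. ∎

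## 6. Appendix 2 – Lemmas

**Lemma 1 (Independence along a sweep)**

*Run one sweep from any orthogonal matrix, with any angles $\theta_{jl}\in(-\pi/2,\pi/2)$. Let $\zeta_{jl}$ be row $j$ plus $i$ times row $l$, just before step $(j,l)$. Then the real and imaginary parts of the $q(\zeta_{jl})$ are independent linear forms on $\mathcal Q$.*

*Let $w_1,w_2$ be the first two rows at the end of the sweep, and put $\zeta'=w_1+iw_2$. If $\theta_{1l}\ne0$ or $\theta_{2l}\ne0$ for some $l\ge3$, independence persists when $q(\zeta')$ is added.*

**Proof.** We may start from $I$. Consider a linear relation among the evaluations at these points and their conjugates, valid for all complex quartics. We show that it is trivial.

Put $a_1=e_1$ and
$$a_l=a_{l-1}\cos\theta_{1l}+e_l\sin\theta_{1l},\qquad b_l=-a_{l-1}\sin\theta_{1l}+e_l\cos\theta_{1l}.$$
Then $\zeta_{1l}=a_{l-1}+ie_l$ and $w_1=a_d$. With the bilinear dot product, $w_1\cdot\zeta_{jl}=0$ for $j\ge2$. On the other hand,
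$$\operatorname{Re}(w_1\cdot\zeta_{1l})=\prod_{m\ge l}\cos\theta_{1m}\ne0 .$$

First leave out $\zeta'$. Test the relation on $(w_1\cdot x)\,x_l\,r(x)$, with $r$ quadratic, successively for $l=d,d-1,\dots,2$. At stage $l$ only $\zeta_{1l}$ and $\bar\zeta_{1l}$ contribute. They are not proportional, so their coefficients vanish. The remaining steps form a sweep in $w_1^\perp$, and induction on $d$ proves the first claim.

Now include $\zeta'$. Let $L\ge3$ be the largest $l$ such that $\theta_{1l}$ or $\theta_{2l}$ is nonzero. Then $w_1=a_L$. Also $w_2$ is a combination of $b_2,\dots,b_L$, in which $b_2$ has a nonzero coefficient and $b_L$ has the coefficient $\sin\theta_{2L}$. So the coordinates of $\zeta'$ beyond $L$ vanish, and its $L$th coordinate is
$$\sin\theta_{1L}+i\sin\theta_{2L}\cos\theta_{1L}\ne0 .$$

The tests with $l>L$ work as before. Then test on $(w_1\cdot x)\,x_L\,(b_2\cdot x)\,\ell(x)$, with $\ell$ linear. Since $b_2\cdot\zeta_{1L}=0$ and $b_2\cdot\zeta'\ne0$, only $\zeta'$ and $\bar\zeta'$ contribute. Their coefficients therefore vanish, and the first claim disposes of the others. ∎

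**Lemma 2 (Unstable fixed point)**

*Let $R$ be a $C^1$ map near a fixed point in a finite-dimensional space, whose derivative there has an eigenvalue of modulus greater than 1. For a small closed ball around the fixed point, the points whose forward orbit stays in the ball form a null set.*

**Proof.** This is the usual cone argument, which needs no invertibility. Split the space as $E^+\oplus E^-$, according to whether the eigenvalues have modulus greater than 1 or not. Choose norms in which the derivative expands $E^+$ by at least $\lambda$ and $E^-$ by at most $\lambda'$, with $\lambda>\lambda'>1$. Use the maximum of the two norms.

On a small ball, $R$ minus its linear part has Lipschitz constant less than $(\lambda-\lambda')/2$. Suppose the difference $v$ of two distinct points satisfies $|v^+|\ge|v^-|$. As long as both orbits stay in the ball, this inequality persists and $|v^+|$ grows geometrically. So the set in question meets each translate of $E^+$ in at most one point. It is closed, hence null by Fubini's theorem. ∎

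**Lemma 3 (The empirical forms have densities)**

*If $X$ has a density and $n\ge\binom{d+3}3$, then $\hat\kappa$ and $\hat q_J$ have densities on $\mathcal Q$.*

**Proof.** For almost every sample, no nonzero polynomial of degree at most 3 vanishes at all the $X_r$. By affine invariance, the same holds for the $\hat Y_r$.

Consider the map sending $(y_1,\dots,y_n)$ to its empirical moments of orders 1, 2 and 4. If it were not a submersion at $(\hat Y_r)$, some nonconstant polynomial of degree at most 4 would have zero gradient at every $\hat Y_r$. This is excluded.

Hence the fourth moments form a submersion on the set of samples with mean 0 and covariance $I$. These variations are realized by taking $X_r=\bar X+\hat\Sigma^{1/2}y_r$. So the map from the sample to $\hat\kappa$ is a submersion almost everywhere, and $\hat\kappa$ has a density.

The polynomial map $\kappa\mapsto\sum_{a,b}(\partial_a\partial_b\kappa)^2$ of $\mathcal Q$ into itself has derivative
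$$v\mapsto8\big(|x|^2\Delta v+24v\big)$$
at $\kappa=|x|^4$, where $\Delta$ is the Laplacian. On the harmonic decomposition of $\mathcal Q$, the operator $|x|^2\Delta$ has eigenvalues $0$, $2d+8$ and $4d+8$. The derivative is therefore invertible. The Jacobian is then nonzero almost everywhere, and $\hat q_J$ has a density too. ∎

**Lemma 4 (Dependence created by a rotation)**

*With the notation of the proof of Proposition 4, $\delta(\bar f_\theta)\ge c\min(1,k|\theta|)-o(1)$, uniformly for $|\theta|\le\pi/3$.*

**Proof.** Exchanging the axes if necessary, let $\xi_0=(a,0)$ be a shortest nonzero vector of $\Gamma$. Let $\tau(\xi)$ be the vector $k\xi$ after the rotation. Put $b=\tau_2(\xi_0)$, so that $|b|=ka|\sin\theta|$. Put $s=\tau(\xi_0)+(0,\pm1)$, with the sign of $b$.

We integrate both densities against $4\pi\phi(y)e^{-is\cdot y}$, using $4\pi\int\phi^2e^{iv\cdot y}dy=e^{-|v|^2/4}$. For $\bar f_\theta$ the result is $e^{-a^2-1/4}+o(1)$. For $\bar f_\theta^\star$ it is, up to $o(1)$,
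$$\sum_{\xi,\eta\in\Gamma}\exp\Big(-|\xi|^2-|\eta|^2-\tfrac12\tau_2(\xi)^2-\tfrac12\tau_1(\eta)^2-\tfrac14\big|(\tau_1(\xi),\tau_2(\eta))-s\big|^2\Big).$$

Suppose a term does not tend to zero uniformly. Then, along some sequence of $(k,\theta)$, the quantities $\tau_2(\xi)$, $\tau_1(\eta)$ and $\tau(\xi+\eta-\xi_0)$ stay bounded. Hence $\xi+\eta=\xi_0$. Also $k^2\xi\cdot\eta=\tau(\xi)\cdot\tau(\eta)=O(k)$, so $\xi\cdot\eta=0$.

Since $\xi_0$ is shortest, $\xi=0$ or $\eta=0$. The first case is excluded because $\tau_1(\xi_0)=ka\cos\theta\to\infty$. By dominated convergence, the sum is
$$\exp\big(-a^2-b^2/2-(|b|+1)^2/4\big)+o(1).$$
Therefore $4\pi\,\delta(\bar f_\theta)\ge e^{-a^2-1/4}(1-e^{-|b|/2})-o(1)$. ∎
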